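# FIXED-DIMENSION MIMO BROADCAST SCHEDULING WITH ENERGY HARVESTING AND CIRCUIT POWER: LINEAR IN THE HORIZON, POLY-LOG-LOG IN THE ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study offline weighted sum-throughput maximization over a time-varying MIMO broadcast channel, for an energy harvesting transmitter with a finite battery and nonzero circuit power. Fix the numbers of users and antennas and the positive user weights. For $N$ epochs and data of dynamic range $\Gamma$, we compute an exactly feasible policy that attains a fraction $1-\varepsilon$ of the optimal throughput in $O(N(\log\log(\Gamma/\varepsilon))^3)$ real arithmetic operations and comparisons. This count includes every convex subproblem and every logarithm. The exponent drops to 2 if roots of fixed-degree polynomials have unit cost. Earlier methods that cover this problem spend at least order $\log(1/\varepsilon)$ work per epoch, so the dependence on the accuracy improves exponentially.

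*Index Terms*— Energy harvesting, MIMO broadcast channel, circuit power, water-filling, nested resource allocation.

## 1. INTRODUCTION

A transmitter that lives on harvested energy cannot spend energy before it arrives, and it loses whatever its battery cannot hold. Optimal offline policies under these constraints are known for fading links [1], broadcast channels [2] and links with circuit power [3]. Nan, Chen and Wang [4] treated the time-varying MIMO broadcast channel with both a finite battery and circuit power; see [5] for hybrid storage. Their Theorem 1 gives complexity $O(M^2)$ for $M$ energy arrivals.

That bound counts a water-level equation as one step. Each equation is solved by bisection, and each bisection step needs one convex program for every epoch involved. Better bounds follow from general methods. The nested resource allocation algorithm of Vidal, Gribel and Jaillet [6] takes $O(N\log M\log(NB/\varepsilon))$ operations and oracle calls for total resource $B$; see [7] for a recent account. Threshold bisection [8, 9] takes linear work per bit of the water levels. For arbitrary concave objectives in the comparison model, a factor $\log(1/\varepsilon)$ is unavoidable [10]. Exact $O(N\log N)$ methods [9, 11] require power to be piecewise affine in the water level, which already fails for two users and two transmit antennas.

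In this paper, we remove the factor $\log(1/\varepsilon)$ for the problem of [4] while keeping the cost linear in $N$. For fixed dimensions and weights, the work per epoch is $O((\log\log(\Gamma/\varepsilon))^3)$ real operations, where the dynamic range $\Gamma$ is defined in Section 2.3. We show that the optimal broadcast power is a bi-Lipschitz semialgebraic function of the water level. As a result, a piecewise affine model of an epoch must be renewed only $O(\log D)$ times during $D$ rounds of bisection. A tree of small caches lets the algorithm pay for these renewals instead of paying for every epoch in every round.

Several ingredients are borrowed. The on-off structure and the optimality conditions are from [3, 4]. Clipped recursions and threshold search on a subsampled chain appear in [9], and recursion on four extreme boundary conditions is from [6]. Root finding in $O(\log\log(1/\varepsilon))$ steps goes back to [12, 13]. Storing a formula with its interval of validity is the idea behind kinetic data structures [14].

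Section 2 sets up the model. Section 3 develops the algorithm and proves the main theorem. Section 4 compares complexities, and Section 5 concludes.

## 2. MODELING PRELIMINARIES

The transmitter has $N_t$ antennas and serves $K$ users with $N_r$ antennas each. Epoch $i=1,\dots,N$ has length $L_i$ and channel matrices $H_{i,k}$, and $T=\sum_iL_i$. The weights are normalized as $1=w_1\ge\dots\ge w_K=w>0$. All implied constants depend only on $K,N_t,N_r$ and $w$.

### 2.1. Weighted Sum Rate

Put $\Delta_k=w_k-w_{k+1}$, with $w_{K+1}=0$. By uplink-downlink duality ([15]; [4, Lemma 1]), the best weighted sum rate at power $P$ is the concave function

$$R_i(P)=\max\Big\{\sum_k\Delta_k\log\det(I+S_k):\ Q_k\succeq0,\ \sum_k\operatorname{tr}Q_k=P\Big\},\tag{1}$$

where $S_k=\sum_{u\le k}H_{i,u}^\dagger Q_uH_{i,u}$. Let $G_i=\max_kw_k\|H_{i,k}\|^2$, in the spectral norm.

### 2.2. Energy Arrivals and Circuit Power

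Energy $E_i\in[0,E_{\max}]$ arrives at the end of epoch $i$, and $E_0\le E_{\max}$ is the initial charge. Define

$$B_i=E_0+\dots+E_{i-1},\qquad A_i=(B_i+E_i-E_{\max})^+\quad(0<i<N),$$

with $A_0=B_0=0$ and $A_N=B_N=E_0+\dots+E_{N-1}$. The circuit draws power $\alpha$ while the transmitter is on. With on-times $l_i\in[0,L_i]$ and powers $P_i\ge0$, the problem is

$$\mathrm{OPT}=\max\sum_il_iR_i(P_i)\quad\text{s.t.}\quad A_i\le\sum_{j\le i}(P_j+\alpha)l_j\le B_i\quad\forall i.\tag{2}$$

This is problem (7) of [4]. The bounds at instants without an arrival are redundant, and spending all the energy by time $T$ loses nothing.

We rescale time and energy together so that $E_{\max}=1$. The definitions then give

$$|y-y'|\le1\quad\text{for all }y\in[A_i,B_i],\ y'\in[A_{i-1},B_{i-1}].\tag{3}$$

### 2.3. Dynamic Range and Cost Model

The *dynamic range* is a number $\Gamma\ge4$ such that $\alpha$, $B_N/T$, all $G_i$ and all $E_{\max}/L_i$ lie in $[1/\Gamma,\Gamma]$. The least such number can be estimated within a constant factor in $O(N)$ operations. An *operation* is $+,-,\times,\div$ or a comparison of real numbers. No floor function is used.

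For $\varepsilon\in(0,1/2]$ and a small constant $c_0>0$, put

$$\sigma=c_0\varepsilon/\Gamma^4,\qquad\delta=\sigma^2,\qquad X=\Gamma/\sigma.$$

Let $D$ be the least power of two with $2^D\ge4X/\delta$. It is found by repeated squaring, and $D=O(\log(\Gamma/\varepsilon))$.

We use three standard facts [16]. A set defined by a fixed first-order formula over the reals is semialgebraic, so membership in it takes $O(1)$ operations. A semialgebraic function of one variable is smooth outside a finite set. A semialgebraic family of nonempty sets has a semialgebraic selection.

## 3. FAST BROADCAST SCHEDULING WITH CIRCUIT POWER

### 3.1. Power as a Function of the Water Level

**Lemma 1.** *The function $1/R_i'$ is an increasing bijection from $(0,\infty)$ onto $(1/G_i,\infty)$. Its inverse $p_i$, extended by zero to $x\le1/G_i$, is semialgebraic jointly in $x$ and the channel matrices. Moreover,*

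$$w(x'-x)\le p_i(x')-p_i(x)\le N_t(x'-x)\qquad(1/G_i\le x\le x').\tag{4}$$

*Proof.* Drop the index $i$. Take an optimizer of (1) at $P_0>0$, and let $s_{kj}$ be the eigenvalues of $S_k$. Scaling this optimizer gives

$$R(P)\ge\sum_{k,j}\Delta_k\log(1+s_{kj}P/P_0),$$

with equality at $P_0$. A concave function touched from below by a smooth function is differentiable at the point of contact. Hence $R$ is $C^1$, and

$$R'(P_0)=\sum_{k,j}\Delta_ka_{kj}>0,\qquad a_{kj}=\frac{s_{kj}}{P_0(1+s_{kj})}.$$

We have $\theta=R'(P)$ exactly when some feasible $Q$ satisfies the Karush-Kuhn-Tucker (KKT) conditions

$$W_u:=\theta I-\sum_{k\ge u}\Delta_kH_u(I+S_k)^{-1}H_u^\dagger\succeq0,\qquad\operatorname{tr}(Q_uW_u)=0\quad\forall u.$$

So $R'$ is semialgebraic, and $R''$ exists outside a finite set.

Since $S_k\preceq S_K$ and $\Delta_K=w$, every $a_{kj}$ is at most $R'(P_0)/w$. Where $R''$ exists, the touching function therefore gives

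$$-R''\le\sum_{k,j}\Delta_ka_{kj}^2\le(R')^2/w.$$

In the other direction, each $\det(I+S_k)^{1/N_t}$ is concave in $Q$. So is their geometric mean with the weights $\Delta_k$, which sum to 1. Maximizing over $Q$ shows that $e^{R/N_t}$ is concave, that is, $-R''\ge(R')^2/N_t$.

Thus $(1/R')'\in[1/N_t,1/w]$ outside a finite set. Finally, $R'(0+)=G$, because $\max_kw_k\log(1+\|H_k\|^2P)\le R(P)\le GP$. ∎

For example, take two equally weighted single-antenna users with unit channel vectors $h_1,h_2$, and let $c=1-|h_1^\dagger h_2|^2\in(0,1)$. Then $p(x)=x-2/c+\sqrt{x^2+4(1-c)/c^2}$ for $x\ge1$. Unlike affine terms, such terms do not collapse when summed over epochs.

### 3.2. Root Finding

**Lemma 2.** *Let $\Phi$ be continuous on $[a,b]$, with a zero $\xi$. Suppose that on $(a,b)$ the derivative $\Phi'$ is positive and locally Lipschitz, and that for a constant $\beta\ge1$,*

$$|\Phi''(x)|\le\beta\,\Phi'(x)/\min(x-a,\,b-x)\quad\text{a.e.}\tag{5}$$

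*For $0<\eta\le b-a$, one can find $\xi$ within $\eta$ by $O(\log\log(4(b-a)/\eta))$ operations and evaluations of $\Phi$. If also $|\Phi(x)|\ge\kappa|x-\xi|$, then evaluations with error $\kappa\eta^2/(64(b-a))$ suffice.*

*Proof.* Test the midpoint. By symmetry, assume that $\xi$ is in the left half. If $\xi\le a+\eta$, return $a$. Otherwise, binary search on $j$, using the numbers $2^{2^k}$, finds $r=2^j\eta$ with $r\le\xi-a\le2r$. On the part of this bracket in the left half, $|(\log\Phi')'|\le\beta/r$.

For a sub-bracket of width $v$, put $\mu=\beta v/r$. A constant number of bisections gives $\mu\le1/12$. Slopes on the bracket differ by a factor of at most $e^\mu$, so the zero of the chord is within $(e^\mu-1)v\le2\mu v$ of $\xi$. Intersect the bracket with the interval of radius $3\mu v$ around that zero. The new value of $6\mu$ is at most the square of the old one. Repeating until $v\le\eta$ gives the bound.

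With inexact values, stop whenever a computed value has modulus at most $\kappa\eta/2$. That point is within $\eta$ of $\xi$. All other values have the correct sign and relative error at most $\eta/(32(b-a))$. They move the zero of the chord by at most $v\eta/(b-a)$, which is at most $\mu v$ while $v\ge\eta$. The radius $3\mu v$ allows for this. ∎

Let $Z\subset\mathbb R^k\times\mathbb R$ be a fixed semialgebraic set, and let $z$ be a parameter whose fiber $Z_z$ is finite. A *query* lists $O(1)$ numbers such that every point of $Z_z$ in a given range of size $2^{O(D)}$ is within a given distance $2^{-O(D)}$ of one of them. If the fiber is one point, a first-order test picks a correct entry. So one query evaluates $p_i$, a square root, or any other fixed semialgebraic function to $O(D)$ bits. A *step* means an operation or a query.

**Lemma 3.** *A query takes $O(\log D)$ operations. It takes $O(1)$ operations if real roots of fixed-degree polynomials have unit cost.*

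*Proof.* Each point of $Z_z$ is a zero of some polynomial $q=q(z,\cdot)\not\equiv0$ in the description of $Z$, since otherwise a whole neighborhood would lie in $Z_z$. It suffices to locate the zeros of such a $q$.

The linear case is immediate. By induction on the degree, cover the zeros of $q'$ and $q''$ by $O(1)$ windows of the required radius, and list their centers. On each remaining interval, $q'$ is monotone and has constant sign. Apply Markov's inequality to $q'$ on the side of $x$ where $|q'|\le|q'(x)|$. This gives (5) for $\pm q$, with $\beta=2(\deg q)^2$. If $q$ has a zero in the interval, Lemma 2 finds it. ∎

### 3.3. Energy Efficiency Maximizing Level

For $x\ge1/G_i$, let $\phi_i(x)=xR_i(p_i(x))-p_i(x)-\alpha$.

**Lemma 4.** *The function $\phi_i$ has a unique zero $\nu_i\in[1/\Gamma,4\Gamma/w]$. A number $\tilde\nu_i\in[\nu_i,\nu_i+\sigma]$ can be computed in $O(\log^2D)$ steps.*

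*Proof.* Drop $i$. We have $\phi(1/G)=-\alpha$, $\phi'=R(p)$ and $\phi''=p'/x$ a.e. By (4),

$$\phi'(x)\ge w(x-1/G)/x,\qquad0<\phi''(x)\le N_t/x.$$

In particular, $\phi'\ge w/2$ beyond $2\Gamma$, which gives the range of $\nu$. Also $\phi(1/G+\sigma)\le-\alpha+N_t\Gamma\sigma^2<0$.

Compute a point $a\in[1/G,1/G+\sigma]$. Condition (5) holds on $[a,X]$ with $\beta=N_t/w$, and convexity gives $|\phi(x)|\ge\alpha|x-\nu|/X$. By Lemma 2, it suffices to evaluate $\phi$ at $O(\log D)$ points to $O(D)$ bits.

Each evaluation needs $p(x)$, the determinants at a selected optimizer of (1), and their logarithms. The first two take $O(1)$ queries. For $1\le y\le2^n$, the arithmetic-geometric mean method [17] gives $\log y$ within $2^{-n}$ by $O(\log n)$ arithmetic operations and square roots, taken to $O(n)$ bits. So an evaluation takes $O(\log D)$ steps. ∎

Let $f_i(u)$ be the best throughput of epoch $i$ from energy $u\ge0$. It is the maximum of $uR_i(P)/(P+\alpha)$ over $P\ge(u/L_i-\alpha)^+$. At $P=p_i(x)$, the derivative of $R_i(P)/(P+\alpha)$ has the sign of $-\phi_i(x)$. Hence, as in [3, 4],

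$$f_i(u)=\begin{cases}u/\nu_i,&u\le L_i(p_i(\nu_i)+\alpha),\\ L_iR_i(u/L_i-\alpha),&\text{otherwise.}\end{cases}$$

This function is concave and $C^1$, with $0<f_i'\le\Gamma$. Problem (2) asks us to maximize $\sum_if_i(u_i)$ over $u\ge0$ with partial sums in $[A_i,B_i]$.

By (3), a feasible $u$ has $u_i/L_i\le\Gamma$. Then (4) and Lemma 4 give $f_i'\ge w/(4\Gamma)$ on $[0,u_i]$, so

$$\mathrm{OPT}\ge wB_N/(4\Gamma).\tag{6}$$

### 3.4. Regularization and Optimality Conditions

The energy used by an epoch jumps at the level $\nu_i$. We replace the jump by a steep ramp. Let $h_i(x)$ equal $0$ for $x\le\tilde\nu_i$ and $p_i(x)+\alpha$ for $x\ge\tilde\nu_i+\sigma$, and let it be affine in between. Put

$$\psi_i(x)=L_i(\sigma x+h_i(x)).$$

This is an increasing bijection of $\mathbb R$, with slopes between $\sigma L_i$ and $O(\Gamma L_i/\sigma)$.

The *special points* of epoch $i$ are $\pm X$, $\tilde\nu_i$, $\tilde\nu_i+\sigma$, and those points of $(\tilde\nu_i+\sigma,X)$ that have no neighborhood on which $p_i$ is $C^3$ and each of $p_i'',p_i'''$ has constant sign (possibly zero). There are $O(1)$ of them, and one query locates them. They cut $[-X,X]$ into *arcs*.

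On an arc where $\psi_i$ is not affine, $\psi_i'\in[wL_i,(N_t+1)L_i]$, the sign of $\psi_i''$ is constant, and $|\psi_i''|$ is monotone. Integrating $|\psi_i''|$ from $x$ toward the end where it is larger shows that

$$\psi_i\text{ satisfies (5) on every arc, with }\beta=(N_t+1)/w.\tag{7}$$

For $0\le m<n\le N+1$, the *gap* $(m,n)$ consists of the epochs $m+1,\dots,n-1$. Fix end levels $\omega_m,\omega_n\in[-\infty,\infty]$. A *taut solution* on a nonempty gap consists of real levels $\omega_j$ for $m<j<n$ and numbers $y_j\in[A_j,B_j]$ for $m\le j<n$, such that $y_j-y_{j-1}=\psi_j(\omega_j)$ in the gap and

$$\omega_{j+1}>\omega_j\Rightarrow y_j=B_j,\qquad\omega_{j+1}<\omega_j\Rightarrow y_j=A_j\qquad(m\le j<n).\tag{8}$$

A taut solution exists. Indeed, let $F_j'=\psi_j^{-1}$. Then (8) is the KKT condition for minimizing $\sum_jF_j(y_j-y_{j-1})+\omega_my_m-\omega_ny_{n-1}$ over the box. An infinite end level simply fixes the corresponding $y$. By (3), all levels in the gap lie in $[-X,X]$.

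The restriction of a taut solution to a smaller gap is taut. Let $\omega^*$ be taut on $(0,N+1)$, with both end levels $+\infty$.

**Lemma 5.** *Given every $\omega_i^*$ within $\delta$, one can compute in $O(N)$ steps a feasible policy for (2) with throughput at least $(1-\varepsilon)\mathrm{OPT}$.*

*Proof.* Let $[i,j]$ be a maximal run of epochs at the lowest level. By (8), it uses energy $B_j-A_{i-1}\ge0$. Hence all $\omega_i^*\ge0$. Put

$$\hat u_i=\psi_i(\omega_i^*),\qquad v_i=L_ih_i(\omega_i^*)\le\hat u_i,\qquad\theta_i=1/\max(\omega_i^*,1/\Gamma).$$

Let $u$ be optimal. Summation by parts and (8) give $\sum_i\theta_i(u_i-\hat u_i)\le0$. Also $\theta_i(\hat u_i-v_i)\le\sigma L_i$.

The number $v_i$ maximizes $f_i(v)-v/x_i$ over $v\ge0$ for some $x_i\ge1/\Gamma$ with $|x_i-1/\theta_i|\le2\sigma$. If $\omega_i^*\notin[\nu_i,\nu_i+2\sigma]$, take $x_i=1/\theta_i$. Otherwise take $x_i=1/f_i'(v_i)$, which lies in that same interval. Thus $|1/x_i-\theta_i|\le2\sigma\Gamma^2$, and

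$$\mathrm{OPT}\le\sum_i\big[f_i(v_i)+\theta_i(u_i-v_i)+2\sigma\Gamma^2(u_i+v_i)\big]\le\sum_if_i(\hat u_i)+\sigma T+4\sigma\Gamma^2B_N.$$

From the given estimates, compute intervals $U_i\subset[0,\infty)$ of length $O(\sigma\Gamma L_i)$ that contain $\hat u_i$. Put $V_0=\{0\}$ and $V_i=(V_{i-1}+U_i)\cap[A_i,B_i]$. These intervals are nonempty because $\hat u$ is feasible. Backtracking gives a feasible $\tilde u$ with $\tilde u_i\in U_i$. Since $f_i'\le\Gamma$, replacing $\hat u$ by $\tilde u$ loses $O(\sigma\Gamma^2T)$.

Compute $\tilde P_i\in[p_i(\tilde\nu_i),p_i(\tilde\nu_i)+w\sigma]$, and output

$$P_i=\max(\tilde P_i,\ \tilde u_i/L_i-\alpha),\qquad l_i=\tilde u_i/(P_i+\alpha).\tag{9}$$

This policy spends exactly $\tilde u_i$, with $l_i\le L_i$. If $P_i>\tilde P_i$, it earns $f_i(\tilde u_i)$. Otherwise $P_i=p_i(x)$ for some $x\in[\nu_i,\nu_i+2\sigma]$. Since $\phi_i(x)\ge0$, it then earns at least $\tilde u_i/x\ge f_i(\tilde u_i)-2\sigma\Gamma^2\tilde u_i$.

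As $T\le\Gamma B_N$, the total loss is $O(\sigma\Gamma^3B_N)$. By (6), this is at most $\varepsilon\,\mathrm{OPT}$ for small $c_0$. ∎

Next we compare a level with a threshold $x$. Write $\operatorname{med}$ for the median of three numbers. On a gap $(m,n)$, for signs $\rho,\tau\in\{-,+\}$, define a *forward walk* and a *backward walk* by

$$z_j=\operatorname{med}(z_{j-1}+\psi_j(x),A_j,B_j),\qquad\bar z_{j-1}=\operatorname{med}(\bar z_j-\psi_j(x),A_{j-1},B_{j-1}).$$

They start from $z_m=A_m$ if $\rho=+$ and $z_m=B_m$ otherwise, and from $\bar z_{n-1}=B_{n-1}$ if $\tau=+$ and $\bar z_{n-1}=A_{n-1}$ otherwise. Put

$$\Phi_i^{\rho\tau}(x)=z_{i-1}+\psi_i(x)-\bar z_i.$$

This expression is nondecreasing in each increment $\psi_j(x)$. It is continuous in $x$, with slope at least $\sigma/\Gamma$. We call its zero $\omega_i^{\rho\tau}$ an *extreme level*. Changing either sign from $-$ to $+$ cannot decrease this zero.

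**Lemma 6.** *Every taut solution on $(m,n)$ satisfies (a) and (b), and the walks satisfy (c).*

*(a) If $\rho=\operatorname{sign}(\omega_m-x)$ and $\tau=\operatorname{sign}(\omega_n-x)$ are nonzero, then $\operatorname{sign}(\omega_i-x)=-\operatorname{sign}\Phi_i^{\rho\tau}(x)$.*

*(b) $\omega_i=\max\{\omega_i^{--},\ \min(\omega_m,\omega_i^{+-}),\ \min(\omega_n,\omega_i^{-+}),\ \min(\omega_m,\omega_n,\omega_i^{++})\}$.*

*(c) With sums over the gap,*
$$z_{n-1}=z_m+\sum_i\psi_i(\operatorname{med}(x,\omega_i^{\rho-},\omega_i^{\rho+})),\qquad\bar z_m=\bar z_{n-1}-\sum_i\psi_i(\operatorname{med}(x,\omega_i^{-\tau},\omega_i^{+\tau})).$$

*Proof.* We claim that $\omega_{j+1}\ge x$ implies $z_j\le y_j$, for $m\le j<n$. If $\omega_j<x$, then (8) gives $y_j=B_j\ge z_j$. If $\omega_j\ge x$ and $j=m$, then $z_m=A_m\le y_m$. If $\omega_j\ge x$ and $j>m$, induction gives $z_{j-1}+\psi_j(x)\le y_j$, and clipping to $[A_j,B_j]$ preserves this. The claim uses only the condition on $\rho$.

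In the same way, $\omega_j\ge x$ implies $\bar z_j\ge y_j$. Both statements also hold with all inequalities reversed. Hence $\Phi_i^{\rho\tau}(x)\le\psi_i(x)-\psi_i(\omega_i)$ when $\omega_i\ge x$, and the reverse holds when $\omega_i\le x$. This proves (a).

By (a) and the monotonicity of the extreme levels, the two sides of (b) exceed the same thresholds $x$, apart from finitely many. So they are equal.

For (c), take end levels $\omega_m=\rho\infty$ and $\omega_n=x$. Then $y_m=z_m$, and the claim and its reverse give $y_{n-1}=z_{n-1}$. By (b), the levels are $\operatorname{med}(x,\omega_i^{\rho-},\omega_i^{\rho+})$. The backward identity is symmetric. ∎

By (b) with infinite end levels, all extreme levels lie in $[-X,X]$.

### 3.5. Water Levels at Every $D$-th Epoch

The epochs $D,2D,\dots$ are called *separators*. We find their levels in $D$ rounds of bisection. Put $g_t=2^{-t}X$ and $\lambda=g_D/40$. A *zoom* is a sequence of intervals

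$$[-X,X]=I_0\supseteq I_1\supseteq\dots\supseteq I_{D-1},$$

where $I_t$ has endpoints in $g_t\mathbb Z$ and length between $g_t$ and $6g_t$. The interval $I_t$ is revealed at the start of round $t$ and may depend on earlier answers.

A *model* $\tilde\psi_j$ of epoch $j$ is built in round $t$, in $O(1)$ steps, as follows.

1. Cover the special points by $O(1)$ windows of radius $\lambda$.
2. Take as knots the multiples of $g_t/8$ in $I_t$ and the window ends in $I_t$.
3. Evaluate $\psi_j$ at the knots within $\sigma L_j\lambda$. Replace the values by their running maxima, which keeps this error bound, and interpolate linearly.

For $J=[a,b]$, let $\operatorname{def}(J)=|\psi_j(a)+\psi_j(b)-2\psi_j((a+b)/2)|$. For each interval $J$ between consecutive knots, compute an upper estimate $e(J)$ of $\operatorname{def}(J)/(wL_j)$, with error at most $\lambda$. Put

$$\eta_j=3\lambda+\max_J\min(|J|,e(J))\le g_t/4.$$

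The model is nondecreasing, and on its domain

$$\psi_j(x-\eta_j)\le\tilde\psi_j(x)\le\psi_j(x+\eta_j).\tag{10}$$

To see this, note that the exact chord over $J$ takes at $x$ a value $\psi_j(x')$ with $x'\in J$. If $J$ is in a window, then $|x-x'|\le2\lambda$. Otherwise $J$ is in an arc. On an affine arc, $x'=x$. On any other arc, convexity or concavity bounds the vertical error by $\operatorname{def}(J)$, so $|x-x'|\le e(J)$. The errors at the knots add at most $\lambda$.

We keep a model until the first round $t'$ with $\eta_j>g_{t'}/4$, and rebuild it at the start of that round.

**Lemma 7.** *Along any zoom, the model of an epoch is built $O(\log D)$ times.*

*Proof.* We find a set $\mathcal S$ of $O(1)$ real numbers and a constant $d$ such that

$$\operatorname{def}(J)=O\big(L_jg_t2^{-r/d}\big),\qquad r=\operatorname{dist}(t,\mathcal S),\tag{11}$$

for every interval $J$ of length at most $h_t=g_t/8$ inside an arc. It suffices to treat one nonaffine arc $[a,a+\ell]$ and then take the union over the arcs. By reflection, assume that $|\psi_j''|$ is nonincreasing on it. Define

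$$s(h)=\frac{\psi_j(a+h)-\psi_j(a)}{L_jh}\in[w,N_t+1],\qquad0<h\le\ell.$$

The quantity $\operatorname{def}(J)$ is the integral over $J$ of $|\psi_j''|$ times the distance to the ends of $J$. It does not decrease when $J$ is moved left or lengthened within the arc. So for $|J|\le h\le\ell$,

$$\operatorname{def}(J)\le\operatorname{def}([a,a+h])=L_jh\,|s(h)-s(h/2)|.\tag{12}$$

We now use a Newton polygon argument. The graph of $s$ is a fiber of a fixed semialgebraic family. It therefore satisfies an equation $\sum_kh^kq_k(s)=0$ whose left side is a nonzero polynomial of degree at most a constant $d$. Let $\|q_k\|$ be the largest modulus of a coefficient of $q_k$. For $q_k\ne0$, consider the line

$$t\mapsto\log_2\|q_k\|+k\log_2h_t,\qquad t\in\mathbb R.$$

These lines have distinct integer slopes. Let $\mathcal S$ consist of their crossing points and the value of $t$ with $h_t=\ell$.

If $r\le2$, then (11) follows from (12), because $s$ is bounded. If $h_t\ge\ell$, then $\ell\le2^{-r}h_t$, and (11) follows from (12) with $h=\ell$.

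In the remaining case, one line, say line $k$, exceeds all the others by at least $r-1$ throughout $[t,t+1]$. The equation gives

$$|q_k(s(h))|=O(2^{-r})\|q_k\|\qquad\text{for }h\in[h_t/2,h_t].$$

These values $s(h)$ fill an interval of some length $v$ in $[w,N_t+1]$. If $v>0$, Lagrange interpolation at $d+1$ equally spaced points of this interval gives $\|q_k\|=O(v^{-d}2^{-r})\|q_k\|$. Hence $v=O(2^{-r/d})$, and (12) proves (11).

A model built in round $t$ thus has $\eta_j\le5\lambda+O(g_t2^{-r/d})$. Since $5\lambda=g_D/8$, it lasts at least $\max(1,r/d-O(1))$ rounds, or until the zoom ends. The rounds with $2^k\le r<2^{k+1}$ form $O(1)$ intervals of length at most $2^k$, so they contain $O(1)$ builds. The rounds with $r<1$ or $r\ge D$ also contain $O(1)$ builds. Summing over $k$ proves the lemma. ∎

Different epochs are rebuilt in different rounds. The next lemma evaluates a whole gap without visiting all its epochs in every round.

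**Lemma 8.** *Fix a gap $(m,n)$ of fewer than $D$ epochs. Along any zoom, $O(D\log^2D)$ steps in total suffice for the following task. In each round $t$ and for each $x\in I_t\cap g_t\mathbb Z$, return a constant-size description of the map $z_m\mapsto z_{n-1}$ of a forward walk whose increments lie in $[\psi_j(x-g_t/4),\psi_j(x+g_t/4)]$. The same holds for the backward walk.*

*Proof.* Negation and time reversal turn a backward walk into a forward walk, so we treat the latter. We use the increments $\tilde\psi_j(x)$, which are admissible by (10).

*The tree.* Build a balanced binary tree on the epochs. The walk across a node has the form $z\mapsto\operatorname{med}(z+c,\mathrm{lo},\mathrm{hi})$. At leaf $j$, the triple $(c,\mathrm{lo},\mathrm{hi})$ consists of the increment, $A_j$ and $B_j$. At a node with children 1 and 2,

$$c=c_1+c_2,\quad\mathrm{lo}=\operatorname{med}(\mathrm{lo}_1+c_2,\mathrm{lo}_2,\mathrm{hi}_2),\quad\mathrm{hi}=\operatorname{med}(\mathrm{hi}_1+c_2,\mathrm{lo}_2,\mathrm{hi}_2).$$

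By induction, $c,\mathrm{lo},\mathrm{hi},c-\mathrm{lo}$ and $c-\mathrm{hi}$ are nondecreasing in every increment. For instance,

$$c-\mathrm{lo}=\operatorname{med}\big(c_1-\mathrm{lo}_1,\ c_1+(c_2-\mathrm{lo}_2),\ c_1+(c_2-\mathrm{hi}_2)\big).$$

The two medians are decided by four *tests* $a+(c_2-b)\ge0$, where $a\in\{\mathrm{lo}_1,\mathrm{hi}_1\}$ and $b\in\{\mathrm{lo}_2,\mathrm{hi}_2\}$. Each test is therefore monotone in every increment.

The *signature* of $x$ at a node $v$ records the model piece used at each leaf below $v$ and the outcome of each test in its subtree. Every entry is monotone in $x$. So the points with a given signature form an interval, called a *cell*, on which the triple of $v$ is affine in $x$. The cell containing $x$, with its affine triple, follows in $O(1)$ operations from the corresponding cells of the children.

*The caches.* Each internal node stores its three most recently used cells. A request inside a stored cell is answered at once. Any other request is a *miss* and is passed to both children. Rebuilding a model empties the caches of the ancestors of its leaf.

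A rebuild costs $O(\log D)$ steps, including a binary search for the round in which the new model expires. By Lemma 7, all rebuilds cost $O(D\log^2D)$. The root receives $O(D)$ requests. It remains to show that a node $v$ with $n_v$ leaves has $O(n_v\log D)$ misses, because $\sum_vn_v=O(D\log D)$.

*Where signatures change.* For the analysis only, let $\mathcal X$ consist of

- all knots of all models ever built below $v$, and
- for each test in the subtree, the point (if any) where its outcome switches when the *true* increments $\psi_j(x)$ are used.

By Lemma 7, $|\mathcal X|=O(n_v\log D)$. Let $\eta$ be the largest current $\eta_j$ below $v$. Then

$$\text{if }x'<x''\text{ have different signatures, }\mathcal X\text{ meets }[x'-\eta,x''+\eta].\tag{13}$$

This is clear if a model piece changes. If a test changes, then (10) and monotonicity show that the true test fails at $x'-\eta$ and holds at $x''+\eta$.

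*Counting misses.* Let $I_t^+$ be $I_t$ widened by $g_t$ on each side, and let $Y_t=\mathcal X\cap I_t^+$. These sets decrease with $t$. Call a round $t\ge1$ *quiet* if no model below $v$ is built in it, $Y_t=Y_{t-1}$, and $\operatorname{diam}Y_t<g_t/2$.

The interval $I_{t+5}^+$ has length at most $g_t/4$. So if the diameter condition fails, then $Y_{t+5}\ne Y_t$ or $t$ is among the last five rounds. Hence only $O(n_v\log D)$ rounds are not quiet. Each of them causes at most seven misses at $v$.

Consider a maximal stretch $t_1,\dots,t_2$ of quiet rounds. The models and the set $Y=Y_t$ are fixed throughout, with $\eta\le g_{t_2}/4$ and $\operatorname{diam}Y<g_{t_2}/2$. Widen the convex hull of $Y$ by $\eta$ on each side. The resulting interval, which may be empty, is shorter than $g_{t_2}$.

By (13), all points of $I_{t_1}$ to the left of this interval lie in one cell, and so do all points to its right. Every request in the stretch lies in $g_{t_2}\mathbb Z$, so at most one requested point lies inside the interval. Thus at most three cells are requested, and the stretch causes at most three misses. The number of stretches is $O(n_v\log D)$, which completes the count. ∎

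**Lemma 9.** *The levels $\omega_s^*$ of all separators can be found within $\delta$ in $O(N\log^2D)$ steps.*

*Proof.* If $N<D$, there is nothing to do. Otherwise, each separator $s$ maintains its own zoom, with $\omega_s^*\in I_t$. It runs Lemma 8 forward on the gap to its left and backward on the gap to its right.

In round $t$, fix $x\in g_t\mathbb Z$ and a maximal run of consecutive separators whose intervals contain $x$. Let $m,n$ be the separators just outside the run, or $0$ and $N+1$ where there are none. The levels $\omega_m^*,\omega_n^*$ lie on known sides $\rho,\tau$ of $x$, at distance at least $g_t$.

Perform both walks on $(m,n)$. Cross the gaps by Lemma 8, and evaluate $\psi_s(x)$ at each separator within $\sigma L_s\lambda$. For each $s$ in the run, this gives a number between $\Phi_s^{\rho\tau}(x-g_t/4)$ and $\Phi_s^{\rho\tau}(x+g_t/4)$. Label $x$ *low* for $s$ if that number is nonpositive, and *high* otherwise. By Lemma 6(a), low implies $\omega_s^*\ge x-g_t/4$, and high implies $\omega_s^*\le x+g_t/4$.

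Relabel the left end of $I_t$ low and its right end high, which preserves both implications. Some low point $x$ is now followed by a high point $x+g_t$. Set

$$I_{t+1}=I_t\cap[x-g_t,x+2g_t].$$

This interval contains $\omega_s^*$ and has length at most $6g_{t+1}$. The final length is at most $6g_D<2\delta$.

Each separator has at most seven grid points per round, so two sweeps find and process all the runs. Apart from Lemma 8, a round takes $O(1)$ steps per separator. There are at most $N/D$ separators, and the bound follows. ∎

### 3.6. Remaining Levels and the Sum-Power Allocation

**Lemma 10.** *For a gap of $k<D$ epochs, all extreme levels can be found within $\delta$ in $O(k\log^2D)$ steps.*

*Proof.* Split the gap $(m,n)$ at its middle epoch $v$, and solve $(m,v)$ and $(v,n)$ recursively. Fix $\rho,\tau$. By Lemma 6(c),

$$\Phi_v^{\rho\tau}(x)=\text{const}+\psi_v(x)+\sum_{i\ne v}\psi_i(\operatorname{med}(x,a_i,b_i)),\tag{14}$$

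where $a_i,b_i$ are two extreme levels of $i$ in its half. We evaluate this function directly from the walks, to $O(D)$ bits, in $O(k)$ steps. Errors in the increments merely add, because clipping is 1-Lipschitz.

Cover all $a_i,b_i$ and all special points of the gap by $O(k)$ windows of radius $\delta$. Sort the window ends in $[-X,X]$, together with $\pm X$. Binary search finds consecutive points $a<b$ that enclose the zero of (14). As in Lemma 2, with $\kappa=\sigma/\Gamma$, we stop early if a computed value has modulus at most $\kappa\delta/2$.

If $b-a\le2\delta$, return the midpoint. Otherwise $(a,b)$ meets no window. There, (14) is a constant plus the sum of a fixed set of functions $\psi_i(x)$, each within one arc. By (7), this sum satisfies (5). Lemma 2 finds $\omega_v^{\rho\tau}$ within $\delta$ by $O(\log D)$ evaluations.

The other levels $\omega_i^{\rho\tau}$ follow from Lemma 6(b) on the two halves, with end levels $(\rho\infty,\omega_v^{\rho\tau})$ and $(\omega_v^{\rho\tau},\tau\infty)$. That formula is 1-Lipschitz in the maximum norm, so the error stays at most $\delta$. Each of the $O(\log D)$ layers of the recursion takes $O(k\log D)$ steps. ∎

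**Algorithm 1** (Cached water-level search)

1. For each epoch, compute $\tilde\nu_i$ by Lemma 4 and locate the special points.
2. Find the levels of the separators by Lemma 9.
3. For each gap left by the separators, find the extreme levels by Lemma 10.
4. Obtain all remaining levels from Lemma 6(b).
5. Return the policy (9) of Lemma 5.

**Theorem 1.** *Fix $K,N_t,N_r$ and positive user weights. For every instance of (2) with dynamic range $\Gamma$ and every $\varepsilon\in(0,1/2]$, the deterministic Algorithm 1 returns an exactly feasible policy with throughput at least $(1-\varepsilon)\mathrm{OPT}$. It uses*

$$O\big(N(\log\log(\Gamma/\varepsilon))^3\big)$$

*real arithmetic operations and comparisons in the worst case. If real roots of fixed-degree polynomials have unit cost, it uses $O\big(N(\log\log(\Gamma/\varepsilon))^2\big)$ operations.*

*Proof.* By Lemmas 9, 10 and 6(b), lines 2–4 give every $\omega_i^*$ within $\delta$. Lemma 5 then gives feasibility and the throughput bound. By Lemmas 4, 5, 9 and 10, the algorithm takes $O(N\log^2D)$ steps. Lemma 3 converts steps into operations, and $\log D=O(\log\log(\Gamma/\varepsilon))$. ∎

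### 3.7. Transmit Covariance Matrices

The uplink optimizers of (1) form a semialgebraic set, by the KKT conditions. The uplink-to-downlink transformation of [15] uses only matrix arithmetic, square roots and singular value decompositions. So optimal downlink covariances can be selected as semialgebraic functions of the channel and $P_i$. They are obtained to $O(D)$ bits by $O(1)$ queries per epoch, and exactly if roots have unit cost. This work is within the bounds of Theorem 1.

## 4. COMPLEXITY COMPARISON

The table gives worst-case bounds for relative throughput error $\varepsilon$, with fixed dimensions and weights.

| Method | Bound | Also counted at unit cost |
|---|---|---|
| Water-tautening [4], as stated | $O(M^2)$ | a water-level equation over up to $N$ epochs |
| Decomposition [6] | $O(N\log M\log(N\Gamma/\varepsilon))$ | an evaluation of $f_i$ |
| Threshold bisection, after [8, 9] | $O(N\log(\Gamma/\varepsilon))$ | a single-epoch convex program |
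| Theorem 1 | $O(N(\log\log(\Gamma/\varepsilon))^2)$ | a root of a fixed-degree polynomial |
| Theorem 1 | $O(N(\log\log(\Gamma/\varepsilon))^3)$ | nothing |

When $\Gamma$ and $1/\varepsilon$ are polynomial in $N$, the last bound is $O(N(\log\log N)^3)$.

The bounds count real operations, not bit operations. The constants come from quantifier elimination and may grow very quickly with the numbers of users and antennas. We report no simulations, and we do not claim that the exponents 2 and 3 are optimal.

## 5. CONCLUSIONS

For fixed dimensions and weights, the broadcast scheduling problem of [4] can be solved to relative error $\varepsilon$ with a number of real operations that is linear in the number of epochs and cubic in $\log\log(\Gamma/\varepsilon)$. The gain over general resource allocation methods rests on two properties of the MIMO broadcast channel: its optimal power is semialgebraic in the water level, and its slope lies between $w$ and $N_t$ wherever the power is positive.

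## 6. REFERENCES

[1] O. Ozel, K. Tutuncuoglu, J. Yang, S. Ulukus, and A. Yener, "Transmission with energy harvesting nodes in fading wireless channels: Optimal policies," *IEEE J. Sel. Areas Commun.*, vol. 29, 2011.

[2] O. Ozel, J. Yang, and S. Ulukus, "Optimal broadcast scheduling for an energy harvesting rechargeable transmitter with a finite capacity battery," *IEEE Trans. Wireless Commun.*, vol. 11, 2012.

[3] J. Xu and R. Zhang, "Throughput optimal policies for energy harvesting wireless transmitters with non-ideal circuit power," arXiv:1204.3818.

[4] Z. Nan, T. Chen, and X. Wang, "Optimal MIMO broadcasting over time-varying wireless channels for energy harvesting transmitter with non-ideal circuit power," in *Proc. IEEE ICASSP*, 2014.

[5] Z. Chen, P. Fan, D. O. Wu, and K. B. Letaief, "Weighted sum-throughput maximization for MIMO broadcast channel: Energy harvesting under system imperfection," arXiv:1511.01953.

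[6] T. Vidal, D. Gribel, and P. Jaillet, "Separable convex optimization with nested lower and upper constraints," *INFORMS J. Optim.*, vol. 1, 2019.

[7] R. Girard, "Exact value functions and sensitivities for energy storage by fast Legendre transforms," arXiv:2610.31213, 2026.

[8] D. S. Hochbaum, "An efficient algorithm for image segmentation, Markov random fields and related problems," *J. ACM*, vol. 48, 2001.

[9] V. Kolmogorov, T. Pock, and M. Rolínek, "Total variation on a tree," *SIAM J. Imaging Sci.*, vol. 9, 2016.

[10] D. S. Hochbaum, "Lower and upper bounds for the allocation problem and other nonlinear optimization problems," *Math. Oper. Res.*, vol. 19, 1994.

[11] M. H. H. Schoot Uiterkamp, J. L. Hurink, and M. E. T. Gerards, "A fast algorithm for quadratic resource allocation problems with nested constraints," arXiv:2009.03880.

[12] J. Renegar, "On the worst-case arithmetic complexity of approximating zeros of polynomials," *J. Complexity*, vol. 3, 1987.

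[13] Y. Ye, "Combining binary search and Newton's method to compute real roots for a class of real functions," *J. Complexity*, vol. 10, 1994.

[14] J. Basch, L. J. Guibas, and J. Hershberger, "Data structures for mobile data," *J. Algorithms*, vol. 31, 1999.

[15] S. Vishwanath, N. Jindal, and A. Goldsmith, "Duality, achievable rates, and sum-rate capacity of Gaussian MIMO broadcast channels," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[16] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[17] R. P. Brent, "Multiple-precision zero-finding methods and the complexity of elementary function evaluation," in *Analytic Computational Complexity*, Academic Press, 1975; arXiv:1004.3412.
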